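# Orthogonal self-distillation: Learning smooth flow maps from data with an asymptotically exact oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** If trajectories of the probability flow were available, its flow map could be learned by regressing on them. Self-distillation replaces the missing trajectories with bootstrapped targets, and in doing so loses the guarantees of regression. We introduce *orthogonal self-distillation* (OSD), a simulation-free stop-gradient rule that uses three network passes and reduces to flow matching on the time diagonal. Its mean update equals the gradient of regression on the exact flow map, up to a product of two errors.

Our main theorem assumes a Gaussian base and a smooth drift, as for any Gaussian-smoothed bounded target. It applies to any finite class $\mathcal C$ of models with controlled derivatives through order nine. Starting from scratch, $O(\log n)$ least-squares fits on $n$ fresh samples each achieve $(1+o(1))$ times the best error in $\mathcal C$, plus $\widetilde O(\sqrt{\log|\mathcal C|/n})$. This holds once both terms are below a threshold that depends on the dimension and the regularity constants. We also prove local convergence of stochastic gradient training for every real-analytic network with polynomially bounded derivatives that can represent the flow map. Finally, for any fixed smooth positive time weights, the Lagrangian, Eulerian, progressive and MeanFlow updates miss the leading constant one on some model classes, and can be unstable under momentum.

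## 1 Introduction

Flow matching is a regression problem: up to a constant, its loss is the squared distance to the true velocity [1, 2]. A model that is too small therefore aims at the best velocity it can represent, and training is ordinary stochastic gradient descent. Sampling, however, requires solving a differential equation. Consistency models and flow maps avoid that cost by learning the solution operator [3, 4].

Boffi, Albergo and Vanden-Eijnden [5] asked whether a flow map can be trained in the way a flow is. They organized direct training into Lagrangian, Eulerian and progressive self-distillation (LSD, ESD and PSD), and proved that each loss has the correct minimizer over all functions. In practice these losses are used with stop-gradients and restricted models. The update is then generally not a gradient, and the model learns from targets that contain its own errors. Recent work proves convergence in function space [6, 7] and error bounds for particular model classes [8, 9]. It leaves open whether self-distillation can match regression on exact trajectories for a general class.

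*We show that, for smooth problems and as the error tends to zero, it can.*

The reason is specific to two-time maps. The error of a jump from $s$ to $t$ is determined by the Eulerian residual at the intermediate times $u$. To use this fact, one must know where the point observed at time $u$ was at time $s$. A two-time map predicts this itself, by jumping backwards. Our contributions are:

1. **A fourth self-distillation rule.** The mean OSD update is the supervised gradient plus a product of the backward error and the forward residual (Proposition 2.4). The bound has no Grönwall factor.
2. **An oracle inequality with leading constant one.** For a Gaussian base, a smooth drift and any finite, uniformly smooth class, repeated least squares started from scratch asymptotically attains the best error in the class, plus a statistical term (Theorem 2.6). We do not assume convexity, closure of the class under the update, or equivalence of norms on the class. A Gaussian interpolation inequality takes their place.
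3. **Convergence for finite networks.** If an analytic network with polynomially bounded derivatives represents the flow map, stochastic training converges to an exact representation from nearby initializations (Theorem 2.7). There is no width or rank condition.
4. **A separation.** LSD, ESD, PSD and MeanFlow do not attain the constant one, and can be unstable under momentum, for any fixed smooth positive time weights (Proposition 2.8).

## 2 Theoretical framework

All proofs are given in Appendix A.

### 2.1 Interpolants, flow maps and regularity

Let $I_t=\alpha_tx_0+\beta_tx_1$ be a stochastic interpolant from $x_0\sim\rho_0$ to $x_1\sim\rho_1$ in $\mathbb R^d$, with $C^1$ coefficients. Write $\rho_t$ for its law and $b_t(x)=\mathbb E[\dot I_t\mid I_t=x]$ for its drift. The flow map $X_{s,t}$ of $\dot x=b_t(x)$ pushes $\rho_s$ to $\rho_t$ [2] and satisfies
$$
\partial_tX_{s,t}=b_t(X_{s,t}),\qquad \partial_sX_{s,t}+\nabla X_{s,t}\,b_s=0. \tag{1}
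$$
We use both directions of time, $(s,t)\in[0,1]^2$. Following [5], a field $f_{s,t}(x)$ defines the map
$$
X^f_{s,t}(x)=x+(t-s)f_{s,t}(x).
$$
The exact flow map is $X=X^v$, with $v_{t,t}=b_t$. We write $z_t=X_{0,t}(z)$, where $z\sim\rho_0$, for a random exact trajectory. Trajectories appear only in the analysis.

Fix $K\ge1$ and an integer $k\ge9$, and put $\langle x\rangle=1+|x|$. Call a $C^k$ field $f$ **regular** if $|f|\le K\langle x\rangle$ and each partial derivative of total order between $1$ and $k$ that contains $i$ time derivatives is bounded by $K\langle x\rangle^i$. Feed-forward networks with bounded weights and GELU, SiLU or tanh activations are regular for a suitable $K$.

**Assumption 2.1.** The base is $\rho_0=\mathsf N(0,I)$, and $b$ is regular.

This holds for every $k$, with a suitable $K$, when $\rho_1$ is a compactly supported law convolved with a nondegenerate isotropic Gaussian, the coupling is independent, and $\alpha,\beta$ are smooth and never both zero (Lemma A.1).

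Training draws $(s,t)$ from a law $\pi$ on $[0,1]^2$, with marginals $\pi_1,\pi_2$. We measure errors in the norm
$$
\|\varphi\|^2=\mathbb E_{(s,t)\sim\pi}\,\mathbb E|\varphi_{s,t}(I_s)|^2,
$$
whose inner product is $\langle\cdot,\cdot\rangle$. Thus $\|f-v\|^2$ is the loss of supervised regression on exact trajectories.

**Assumption 2.2.** As measures, $\mathrm{Leb}\otimes(\mathrm{Leb}+\pi_1+\pi_2)\le K\pi$.

For suitable $K$, this allows the uniform law and its mixtures with the uniform law on the diagonal. It also allows most of the mass to sit on the one-step generator:
$$
\pi=(1-\eta)\,\delta_{(0,1)}+\tfrac{\eta}{3}\,\mathrm{Leb}\otimes(\mathrm{Leb}+\delta_0+\delta_1),\qquad 0<\eta<1. \tag{2}
$$

Assumption 2.1 is in force throughout. Unless stated otherwise, constants $C$ depend only on $K,k,d,\alpha,\beta$.

### 2.2 A regression target for the flow map

For a model $f$, define its error and its Eulerian residual by
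$$
e=f-v,\qquad r_{u,t}=\partial_uX^f_{u,t}+\nabla X^f_{u,t}\,b_u .
$$

**Lemma 2.3 (Averaged residual).** *Let $f$ be $C^1$ and let $u$ be uniform between $s$ and $t$. Along every trajectory,*
$$
v_{s,t}(z_s)=f_{s,t}(z_s)+\mathbb E_u\big[r_{u,t}(z_u)\big].
$$

The residual can be estimated from one interpolant sample at time $u$. The point $z_s$ is unknown, so we let the model predict it. Draw $(s,t)\sim\pi$, draw $u$ uniformly between them, and set
$$
Y=X^f_{u,s}(I_u),\qquad R=\partial_uX^f_{u,t}(I_u)+\nabla X^f_{u,t}(I_u)\,\dot I_u . \tag{3}
$$
The **orthogonal self-distillation** loss of a student $g$ with frozen teacher $f$ is
$$
\mathcal L(g;f)=\mathbb E\,\big|g_{s,t}(Y)-f_{s,t}(Y)-R\big|^2 . \tag{4}
$$
When $s=t$, the input is $Y=I_t$ and the label is $\dot I_t$. Hence (4) contains flow matching.

Differentiating $\frac12\mathcal L$ in the student alone, at $g=f$ and in a direction $\varphi$, gives the semigradient
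$$
\mathcal G(f)[\varphi]=-\mathbb E[\varphi_{s,t}(Y)\cdot R].
$$

**Proposition 2.4 (Orthogonality).** *Let $\pi$ be arbitrary. Let $f$ be $C^1$, and suppose that $f$, its first derivatives and $\varphi$ grow at most polynomially in $x$. Then*
$$
\mathcal G(f)[\varphi]=\langle\varphi,f-v\rangle-\mathbb E[\Delta\cdot r_{u,t}(z_u)], \tag{5}
$$
*where*
$$
\Delta=\varphi_{s,t}\big(z_s+(s-u)e_{u,s}(z_u)\big)-\varphi_{s,t}(z_s).
$$
*In particular, if $\varphi$ is $L$-Lipschitz in $x$, then*
$$
\big|\mathcal G(f)[\varphi]-\langle\varphi,f-v\rangle\big|\le L\,\big(\mathbb E|X^f_{u,s}(I_u)-X_{u,s}(I_u)|^2\big)^{1/2}\big(\mathbb E|r_{u,t}(I_u)|^2\big)^{1/2}.
$$

Errors in the teacher therefore have no first-order effect on the student. This property is known as Neyman orthogonality [10, 11], and it gives the method its name.

### 2.3 Learning from scratch

To obtain a first useful teacher, we widen the time horizon gradually, as suggested in [5]. For $h\in[0,1]$, draw $(\sigma,\tau)\sim\pi$ and an independent $\xi\sim U[0,1]$, and use the times
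$$
s=(1-h)\xi+h\sigma,\qquad t=(1-h)\xi+h\tau. \tag{6}
$$
Denote the resulting loss and norm by $\mathcal L_h$ and $\|\cdot\|_h$. The case $h=0$ is flow matching, and $h=1$ is the full problem.

Proposition 2.4 alone does not show that a student improves on its teacher. The residual contains a derivative of the error. Moreover, a small mean-square error can hide errors of order one in the tails, where a product of errors is no smaller than a single error. Smoothness and the rapid decay of the Gaussian together overcome both difficulties. Put
$$
\chi(\varepsilon)=\big[\log(3+1/\varepsilon)\big]^{-(k-8)/6},\qquad\chi(0)=0 .
$$

**Theorem 2.5 (Equivalence with the supervised loss).** *Under Assumptions 2.1 and 2.2, let $f,g$ be regular and let $h\in[0,1]$. Write $\varepsilon_f=\|f-v\|_h$ and $\varepsilon_g=\|g-v\|_h$. Then*
$$
\Big|\mathcal L_h(g;f)-\mathcal L_h(f;f)-\big(\varepsilon_g^2-\varepsilon_f^2\big)\Big|\le C\,\chi(\varepsilon_f)\,\big(\varepsilon_f^2+\varepsilon_g^2\big).
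$$
*For $h=0$, the left side is zero.*

The factor $\chi(\varepsilon_f)$ tends to zero with the teacher's error, uniformly over all regular students. This leads to our main result, which concerns Algorithm 1 in Section 3.

**Theorem 2.6 (Oracle inequality).** *Under Assumptions 2.1 and 2.2, there are $N\in\mathbb N$ and $C,\omega_0>0$, depending only on $K,k,d,\alpha,\beta$, with the following property. Let $\mathcal C$ be any finite class of regular fields, let $n\ge3$ and $p\in(0,1)$, and set*
$$
\varepsilon_{\rm app}=\min_{g\in\mathcal C}\|g-v\|,\qquad \varepsilon_n^2=\frac{\log(n/p)\,\log(n|\mathcal C|/p)}{n},\qquad \omega=\varepsilon_{\rm app}+\varepsilon_n .
$$
*If $\omega\le\omega_0$, then with probability at least $1-p$ the output $\hat f$ of Algorithm 1 satisfies*
$$
\|\hat f-v\|\le\big(1+C\chi(\omega)\big)\,\varepsilon_{\rm app}+C\varepsilon_n . \tag{7}
$$

For the time law (2), coupling the learned and exact maps through the same base sample gives
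$$
\mathsf W_2\big(X^{\hat f}_{0,1}\sharp\rho_0,\rho_1\big)\le(1-\eta)^{-1/2}\,\|\hat f-v\|.
$$
For comparison, the Lagrangian guarantee of [5] is $\mathsf W_2^2\le4\exp(1+2\hat L)\,\varepsilon$ for a model whose loss is assumed to be at most $\varepsilon$. Inequality (7) bounds the output of a training procedure. Its leading approximation term contains neither a Lipschitz constant nor a derivative of the error.

### 2.4 Gradient training

In practice, the teacher is refreshed after each step. For a network $f^\theta$, this gives
$$
\theta_{n+1}=\theta_n+\eta_n\,\nabla_\theta f^{\theta_n}_{s,t}(Y)^{\mathsf T}R, \tag{8}
$$
where $Y$ and $R$ are computed from $f^{\theta_n}$ and a fresh sample. Put
$$
G(\theta)=\mathcal G(f^\theta)[\nabla_\theta f^\theta],\qquad F(\theta)=\tfrac12\|f^\theta-v\|^2 .
$$

Call the network **analytic** if $f^\theta_{s,t}(x)$ is jointly real-analytic on $\mathbb R^{\dim\theta}\times\mathbb R^2\times\mathbb R^d$, and each partial derivative is bounded by a polynomial in $|x|$, locally uniformly in $(\theta,s,t)$. This class is closed under composition. It includes networks built from affine layers, sinusoidal embeddings, GELU, SiLU, softmax attention and layer normalization with a positive offset.

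**Theorem 2.7 (Local convergence).** *Under Assumptions 2.1 and 2.2, let $f^\theta$ be an analytic network with $f^{\theta^*}=v$ on $[0,1]^2\times\mathbb R^d$. There are $C,c>0$, depending on the network and the problem, such that near $\theta^*$,*
$$
|G-\nabla F|\le C|\nabla F|^{1+c}. \tag{9}
$$
*Moreover:*

*(i) Fix $\eta>0$ and $p\in(0,1)$, and run (8) with $\eta_n=\eta/n$ for $n\ge n_0$. If $n_0$ is large enough and $\theta_{n_0}$ is close enough to $\theta^*$, then with probability at least $1-p$ the iterates converge to some $\theta_\infty$ with $f^{\theta_\infty}=v$.*

*(ii) For every friction $\kappa>0$, the point $(\theta^*,0)$ is Lyapunov stable for the momentum dynamics*
$$
\ddot\theta+\kappa\dot\theta+G(\theta)=0. \tag{10}
$$
*All solutions starting close enough to it converge to a parameter that represents $v$.*

We now compare with the existing rules. With the stop-gradients recommended in [5], and that of MeanFlow [12], their semigradients are
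$$
\begin{aligned}
\mathcal G_{\rm LSD}(f)[\varphi]&=\textstyle\int w\,\mathbb E\big[(\partial_tX^f_{s,t}-f_{t,t}\circ X^f_{s,t})\cdot\partial_t((t-s)\varphi_{s,t})\big],\\
\mathcal G_{\rm ESD}(f)[\varphi]&=\textstyle\int w\,\mathbb E\big[(\partial_sX^f_{s,t}+\nabla X^f_{s,t}f_{s,s})\cdot\partial_s((t-s)\varphi_{s,t})\big],\\
\mathcal G_{\rm PSD}(f)[\varphi]&=\textstyle\int w\,\mathbb E\big[(f_{s,t}-(1-\gamma)f_{s,u}-\gamma f_{u,t}\circ X^f_{s,u})\cdot\varphi_{s,t}\big],\\
\mathcal G_{\rm MF}(f)[\varphi]&=-\textstyle\int w\,\mathbb E\big[r_{s,t}\cdot\varphi_{s,t}\big].
\end{aligned}
$$
Here the integrals run over $s<t$, the integrands are evaluated at $I_s$, and $w(s,t)$ is any smooth positive weight. In PSD, $u=\gamma s+(1-\gamma)t$, with $\gamma$ uniform or equal to $1/2$. Any multiple of the flow matching gradient may be added to each rule.

**Proposition 2.8 (Separation).** *Fix any target satisfying Assumption 2.1 and any one of these four rules.*

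*(i) Let $\pi$ dominate a positive multiple of Lebesgue measure on $\{s<t\}$. There are $c>0$ and smooth orthonormal fields $\psi,\varphi$, independent of $x$, such that the following holds for all small $\epsilon>0$. In the class $\{v+\epsilon\psi+\theta\varphi:|\theta|\le1\}$, the best error is $\epsilon$, but every stationary point of the rule has error at least $(1+c)\epsilon$.*

*(ii) There is an affine model containing $v$, with at most two parameters, in which $v$ is unstable for the rule's momentum dynamics (10) at all small $\kappa>0$.*

The proof also shows that orthogonality is necessary. Suppose a smooth rule vanishes at $v$, and has stationary points with leading constant one in all such one-parameter classes. Then its linearization on these fields is a multiple of $\langle\cdot,\cdot\rangle$. Up to scale, it agrees with OSD to first order.

## 3 Algorithmic aspects

> **Algorithm 1: Orthogonal self-distillation from scratch**
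>
> **Input:** class $\mathcal C$, time law $\pi$, sample size $n$, annealing length $N$.
>
> Set $f=0$. For $j=0,1,\dots,N+\lceil\log n\rceil+1$:
>
> 1. Set $h=\min(1,j/N)$.
> 2. Draw $n$ fresh samples of $(x_0,x_1)$, of $(s,t)$ from (6), and of $u$ uniform between $s$ and $t$.
> 3. Use (3) to form the inputs $(s,t,Y)$ and the labels $f_{s,t}(Y)+R$.
> 4. Replace $f$ by any member of $\mathcal C$ whose empirical mean squared error is within $\varepsilon_n^2$ of the minimum.
>
> **Output:** $\hat f=f$.

**Cost.** One sample of the update (8) needs a forward pass for $Y$, a Jacobian-vector product for $R$, and a pass through the network at $Y$. Only the last is backpropagated. No differential equation is solved, and no second network is trained.

**Relation to MeanFlow.** The vector $R$ is the MeanFlow residual for the jump from $u$ to $t$. MeanFlow uses it to correct $f_{u,t}$ at $I_u$. OSD uses it to correct the longer jump $f_{s,t}$, at the point from which the model believes $I_u$ came.

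**Infinite classes.** Theorem 2.6 applies to a finite net of any class of regular fields. For example, enlarge $K$ so that $v$ is regular, and take an $\epsilon$-net of all regular fields. Restricting to $|x|\le C\sqrt{\log(1/\epsilon)}$ and using the classical entropy bound for $C^k$ balls [13] gives $\log|\mathcal C|=\widetilde O(\epsilon^{-(d+2)/k})$. Then (7) yields the rate $\widetilde O(n^{-k/(2k+d+2)})$, which is the usual rate of noisy regression in $d+2$ variables.

## 4 Related work

**Flow maps.** Consistency models [3], shortcut models [14] and MeanFlow [12] are placed in a common framework in [5]. Flow map matching [4] already evaluates a forward map at a point produced by a backward map, inside a Lagrangian residual with an invertibility penalty. Integrating the Eulerian residual along a trajectory, as in Lemma 2.3, underlies the Eulerian error bound of [4]. We use that identity to construct regression labels.

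**Theory of self-distillation.** Goldstein et al. [15] and Shen et al. [6] show that several stop-gradient updates are not gradients. Proposition 2.8 builds on this kind of observation. Shen et al. [6] and Nath et al. [7] prove global convergence of Eulerian and Lagrangian semigradient flows in function space. Theorem 2.7 is local and concerns a new rule, but it covers finite nonlinear networks and stochastic updates.

The closest result to Theorem 2.6 is due to Wang, Wang and Zhu [8]. They prove an oracle inequality for MeanFlow with a linear spline model and a fixed destination time. Its approximation term includes a derivative along the flow, and it gives the rate $\widetilde O(n^{-1/(d+3)})$ under less smoothness than we assume. Yakovlev [9] proves Wasserstein rates for a self-distillation objective over a specific network class. We know of no earlier guarantee for simulation-free flow map training with general nonconvex classes and leading constant one.

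**Credit assignment and orthogonal learning.** Passing a temporal-difference error to earlier states is the idea of eligibility traces [16]. Source traces [17] and expected eligibility traces [18] do this with learned predecessor information. The Bellman–Newton operator of Blier, Tallec and Ollivier [19] uses a learned successor operator to correct itself to second order. OSD is a nonlinear transport counterpart of these constructions, in which the map supplies its own predecessors. Oracle inequalities for orthogonal losses are developed in [11], where fast rates typically use stronger norms for the nuisance error or moment comparisons on the class. Lemma A.2 lets us iterate in $L^2$ without such assumptions.

## 5 Conclusion

A two-time flow map can correct its own bootstrapping error to first order. For smooth problems with a Gaussian base, this makes simulation-free training asymptotically equivalent to regression on exact trajectories, in the sense of Theorems 2.5 and 2.6.

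The results have clear limits. Theorem 2.6 assumes that the least-squares fits can be computed. Its constants can be very large in the dimension, and its relative error bound decays only logarithmically. Singular targets must be smoothed, since the method learns the inverse flow. Theorem 2.7 assumes exact representability and is local. We have run no experiments, so the performance of OSD at practical accuracies remains to be tested.

## References

1. Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
2. M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.
3. Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.
4. N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507.
5. N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825.
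6. M. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
7. I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674.
8. X. Wang, Y. Wang, L. Zhu. An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909.
9. K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447.
10. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, 2018.
11. D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics* 51, 2023.
12. Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. arXiv:2505.13447.
13. A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
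14. K. Frans, D. Hafner, S. Levine, P. Abbeel. One step diffusion via shortcut models. ICLR, 2025.
15. M. Goldstein, A. Uppal, R. Singhal, A. Puli, R. Ranganath. Flow map learning via nongradient vector flow. arXiv:2607.26398.
16. R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning* 3, 1988.
17. S. Pitis. Source traces for temporal difference learning. AAAI, 2018.
18. H. van Hasselt et al. Expected eligibility traces. arXiv:2007.01839.
19. L. Blier, C. Tallec, Y. Ollivier. Learning successor states and goal-dependent values: A mathematical viewpoint. arXiv:2101.07123.
20. J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae* 4, 1967.
21. B. Malgrange. *Ideals of Differentiable Functions*, Chapter VI. Oxford University Press, 1966.
22. S. Łojasiewicz. *Ensembles semi-analytiques*. IHES notes, 1965.
23. V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications* 125, 2015.
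24. A. Haraux, M. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations* 144, 1998.

## Appendix A. Proofs

### A.1 Regularity and orthogonality

**Lemma A.1.** *After enlarging the constant $K$, compositions of regular maps are regular, and Assumption 2.1 implies that $X$ and $v$ are regular. The Gaussian-smoothed targets of Section 2.1 satisfy Assumption 2.1.*

*Proof.* A derivative of a composition is a sum of products of positive-order derivatives of the two maps. The total number of time derivatives in each product is unchanged. Since the inner map grows at most linearly, the first claim follows.

Grönwall's inequality, applied to the flow and its variational equations, gives $|X_{s,t}(x)|\le C\langle x\rangle$ and bounds the spatial derivatives of orders $1,\dots,k$. By (1), a derivative of $X$ with $i+1$ time derivatives is a derivative, with $i$ time derivatives, of $b_t(X_{s,t})$ or $-\nabla X_{s,t}b_s$. Induction bounds it by $C\langle x\rangle^{i+1}$, the extra factor coming from an undifferentiated $b$. Regularity of $v$ follows from
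$$
v_{s,t}=\int_0^1b_{s+\lambda(t-s)}\circ X_{s,s+\lambda(t-s)}\,d\lambda .
$$

Finally, let $x_1$ be a bounded vector $Q$ plus independent $\mathsf N(0,\varsigma^2I)$ noise, and put $\varsigma_t^2=\alpha_t^2+\varsigma^2\beta_t^2>0$. Gaussian conditioning gives
$$
b_t(x)=\frac{\dot\varsigma_t}{\varsigma_t}x+\Big(\dot\beta_t-\beta_t\frac{\dot\varsigma_t}{\varsigma_t}\Big)\,m\Big(\frac{\beta_tx}{\varsigma_t^2},\frac{\beta_t^2}{2\varsigma_t^2}\Big),
$$
where $m(y,\lambda)$ is the mean of $Q$ after tilting its law by $\exp(y\cdot Q-\lambda|Q|^2)$. The derivatives of $m$ are, up to sign, cumulants of bounded variables, so they are bounded. Each time derivative of $b$ therefore costs at most one factor $\langle x\rangle$. ∎

*Proof of Lemma 2.3.* We have $X^f_{u,t}(z_u)=z_t+(t-u)e_{u,t}(z_u)$. Differentiating in $u$ gives
$$
r_{u,t}(z_u)=\frac{d}{du}\big[(t-u)\,e_{u,t}(z_u)\big]. \tag{11}
$$
For $s\ne t$, integrate from $s$ to $t$ and divide by $t-s$. For $s=t$, use $r_{t,t}=-e_{t,t}$. ∎

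*Proof of Proposition 2.4.* Given the times and $I_u$, the input $Y$ is fixed and $R$ has mean $r_{u,t}(I_u)$. We may then replace $I_u$ by $z_u$, which has the same law. Since
$$
X^f_{u,s}(z_u)=z_s+(s-u)e_{u,s}(z_u),
$$
we obtain
$$
\mathcal G(f)[\varphi]=-\mathbb E\big[(\varphi_{s,t}(z_s)+\Delta)\cdot r_{u,t}(z_u)\big].
$$
Averaging the first term over $u$ with Lemma 2.3 gives (5). The bound follows from Cauchy–Schwarz. ∎

### A.2 A Gaussian interpolation inequality

The next lemma says that, for a small smooth function, the cube of its derivative is negligible on average compared with the square of its value. As in pointwise proofs of the Gagliardo–Nirenberg inequalities, we choose a length scale at each point. To gain in the tails, we average over a box shifted toward the origin, where the Gaussian density is larger.

**Lemma A.2.** *Let $\Psi:[0,1]\times\mathbb R^d\to\mathbb R^d$ be $C^k$, with $|\partial_\sigma^i\partial_z^j\Psi|\le C\langle z\rangle^{1+i}$ for $i+|j|\le k$. Let $\sigma$ be uniform and $z$ an independent standard Gaussian, and put $\varepsilon^2=\mathbb E|\Psi|^2$. Then*
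$$
\mathbb E\big(|\Psi|+|\nabla_z\Psi|+|\partial_\sigma\Psi|\big)^3\le C\,\chi(\varepsilon)^3\,\varepsilon^2 .
$$

*Proof.* The left side is bounded by a constant, and vanishes if $\varepsilon=0$. So assume $0<\varepsilon<1/2$. Set
$$
J=|\Psi|+|\nabla_z\Psi|+|\partial_\sigma\Psi|/\langle z\rangle\le C\langle z\rangle .
$$
It suffices to bound $\mathbb E[\langle z\rangle^3J^3]$.

*Shifted boxes.* For $\ell\in\{1/4,1/8,\dots\}$ and $a\in[0,2]^{d+1}$, define $T_{\ell,a}(\sigma,z)=(\sigma',z')$ by
$$
\sigma'=\sigma+\operatorname{sgn}(\tfrac12-\sigma)\frac{\ell a_0}{\langle z\rangle},\qquad z_i'=z_i-\operatorname{sgn}(z_i)\,\ell a_i .
$$
Here subscripts denote coordinates and $\operatorname{sgn}0=1$. Note that $\sigma'\in[0,1]$. Let
$$
A_\ell(\sigma,z)=\int_{[1,2]^{d+1}}|\Psi(T_{\ell,a}(\sigma,z))|^2\,da .
$$
The $k$-th derivatives of $a\mapsto\Psi(T_{\ell,a}(\sigma,z))$ are at most $C\ell^k\langle z\rangle$. Expand this function at $a=0$. The coefficients of a polynomial of degree less than $k$ are controlled by its $L^2([1,2]^{d+1})$ norm, so
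$$
\ell J\le C_1\big(A_\ell^{1/2}+\ell^k\langle z\rangle\big). \tag{12}
$$

For $a\in[1,2]^{d+1}$, we have $|z'|^2\le|z|^2-2\ell|z|+d/4$. The Gaussian density therefore satisfies $\exp(\ell|z|)\rho_0(z)\le C\rho_0(z')$. On each of the $2^{d+1}$ regions where the signs are constant, $T_{\ell,a}$ is injective and preserves Lebesgue measure. Also, the box defining $A_\ell$ has volume $\ell^{d+1}/\langle z\rangle$. These facts give
$$
\mathbb E\big[\exp(\ell|z|)A_\ell\big]\le C\varepsilon^2,\qquad A_\ell\le C\varepsilon^2\exp(|z|^2/2)\,\langle z\rangle\,\ell^{-d-1}. \tag{13}
$$

*Choice of scale.* At a point where $J>0$, take the largest dyadic $\ell\le1/4$ with $C_1\ell^{k-1}\langle z\rangle\le J/2$. Then (12) gives
$$
2C_1\ell^k\langle z\rangle\le\ell J\le2C_1A_\ell^{1/2}.
$$
We also have $J\le C\ell^{k-1}\langle z\rangle$. This follows from maximality if $\ell<1/4$, and from $J\le C\langle z\rangle$ otherwise. Consequently,
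$$
\langle z\rangle^3J^3\le C\langle z\rangle^4\ell^{k-3}A_\ell,\qquad \ell^{2k}\langle z\rangle^2\le A_\ell . \tag{14}
$$

*Tails and bulk.* Let $R_0=\sqrt{2\log(1/\varepsilon)}$. If $|z|>R_0$, then
$$
\langle z\rangle^4\ell^{k-3}\le R_0^{-(k-8)}\,\ell\,(\ell\langle z\rangle)^{k-4}\le CR_0^{-(k-8)}\,\ell\exp(\ell|z|).
$$
If $|z|\le R_0$, the second inequalities in (13) and (14) give $\ell^{2k+d+1}\le C\varepsilon$. Since $k\ge9$,
$$
\langle z\rangle^4\ell^{k-3}\le C\ell^2\exp(\ell|z|)\le C\varepsilon^{1/(2k+d+1)}\,\ell\exp(\ell|z|).
$$
In both cases, the prefactor is at most $C\chi(\varepsilon)^3$. Hence, at every point,
$$
\langle z\rangle^3J^3\le C\chi(\varepsilon)^3\sum_\ell\ell\exp(\ell|z|)A_\ell .
$$
Take expectations, and use (13) and $\sum_\ell\ell=1/2$. ∎

### A.3 Proof of Theorem 2.5

Write $\bar\sigma=(1-h)\xi+h\sigma$, and define
$$
\Psi_{\xi,\tau}(\sigma,z)=e_{\bar\sigma,\bar\tau}\big(X_{0,\bar\sigma}(z)\big).
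$$
By Lemma A.1, these functions satisfy the hypothesis of Lemma A.2, uniformly in $h,\xi,\tau$ and $f$.

*Continuity in time.* The map $(s,t)\mapsto e_{s,t}\circ X_{0,s}$ is bounded and Lipschitz with values in $L^2(\rho_0)$. Using the same $(\xi,\sigma,\tau)$ for two horizons gives
$$
\big|\|e\|_h-\|e\|_{h'}\big|\le C|h-h'|. \tag{15}
$$
The function $(\xi,\sigma,\tau)\mapsto\|\Psi_{\xi,\tau}(\sigma,\cdot)\|_{L^2(\rho_0)}$ is likewise bounded and Lipschitz on the unit cube. By Assumption 2.2, the integral of its square is at most $K\|e\|_h^2$. If its maximum is $m$, it is at least $m/2$ on a set of volume at least $m^3/C$. Therefore
$$
\sup_{\xi,\sigma,\tau}\|\Psi_{\xi,\tau}(\sigma,\cdot)\|_{L^2(\rho_0)}\le C\|e\|_h^{2/5}. \tag{16}
$$
Taking $h=1$ in (16) also gives
$$
\|e\|_{h'}\le C\|e\|^{2/5}\qquad\text{for all }h'\in[0,1]. \tag{17}
$$

*Expansion of the loss.* Put $\varphi=g-f$ and abbreviate $r=r_{u,t}(z_u)$. Expanding (4) and applying (5),
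$$
\mathcal L_h(g;f)-\mathcal L_h(f;f)=\varepsilon_g^2-\varepsilon_f^2+\mathbb E\big[\Delta\cdot(2\varphi_{s,t}(z_s)+\Delta-2r)\big].
$$
If $h=0$, then $\Delta=0$. In general, let
$$
A=|e_{u,s}(z_u)|,\qquad P=|\varphi_{s,t}(z_s)|+|\nabla\varphi_{s,t}(z_s)|.
$$
We have $|s-u|\le|\tau-\sigma|\le1$, and the first two spatial derivatives of $\varphi$ are bounded. Hence
$$
|\Delta|\le C|\tau-\sigma|A,\qquad|\Delta|\le C|\tau-\sigma|A(P+A).
$$
By Hölder's inequality, the remainder in the expansion is at most
$$
C\,\big(\mathbb E[|\tau-\sigma|A^3]\big)^{1/3}\,\big(\mathbb E[|\tau-\sigma|(A^3+|r|^3)]+\mathbb EP^3\big)^{2/3}. \tag{18}
$$

*The cubic moments.* Write $u=\bar\nu$, with $\nu$ uniform between $\sigma$ and $\tau$. By the definition of $\Psi$ and by (11),
$$
A=|\Psi_{\xi,\sigma}(\nu,z)|,\qquad r=-\Psi_{\xi,\tau}(\nu,z)+(\tau-\nu)\,\partial_\nu\Psi_{\xi,\tau}(\nu,z).
$$
The conditional law of $\nu$, multiplied by $|\tau-\sigma|$, is dominated by Lebesgue measure on $[0,1]$. We may therefore apply Lemma A.2 in the variables $(\nu,z)$, with the subscripts of $\Psi$ fixed. By (16), the factor $\chi^3$ in that lemma is at most $\chi(C\varepsilon_f^{2/5})^3\le C\chi(\varepsilon_f)^3$. Now average over the subscripts and use $\mathrm{Leb}\otimes\pi_i\le K\pi$ for $i=1,2$. This gives
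$$
\mathbb E\big[|\tau-\sigma|(A^3+|r|^3)\big]\le C\chi(\varepsilon_f)^3\varepsilon_f^2 . \tag{19}
$$

For $P$, note that $\nabla X_{s,0}$ is bounded, so $|\nabla e_{s,t}(z_s)|\le C|\nabla_z\Psi_{\xi,\tau}(\sigma,z)|$. Freeze $\xi,\sigma,\tau$, and apply Lemma A.2 to the resulting function of $z$ alone. Do the same for $g-v$. Since $\chi\le1$, averaging gives
$$
\mathbb EP^3\le C(\varepsilon_f^2+\varepsilon_g^2).
$$
Substituting this and (19) into (18) proves the theorem. ∎

### A.4 Proof of Theorem 2.6

*One round.* Condition on the teacher $f$. For $g\in\mathcal C$ and $\varphi=g-f$, the difference of the two losses on one sample is
$$
D_g=|\varphi_{s,t}(Y)|^2-2\varphi_{s,t}(Y)\cdot R .
$$
Let $\Xi=1+|x_0|+|x_1|$. This variable is sub-Gaussian, because $x_1$ has the law of $X_{0,1}(z)$. Regularity gives $|D_g|\le C\Xi|\varphi_{s,t}(Y)|\le C\Xi^2$. The bound $|\Delta|\le C|\tau-\sigma|A$ and Assumption 2.2 give
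$$
\mathbb E|\varphi_{s,t}(Y)|^2\le C(\varepsilon_f^2+\varepsilon_g^2).
$$

Choose $M=C\log(n/p)$ so that $\mathbb P(\Xi^2>M)\le(p/n)^4$. Replacing $D_g$ by $D_g\mathbf 1_{\{\Xi^2\le M\}}$ changes its mean by at most $C/n$. The truncated variable is bounded by $CM$, and its variance is at most $CM(\varepsilon_f^2+\varepsilon_g^2)$.

We will choose $\omega_0$ after $N$. Since $\varepsilon_n^2\ge1/n$, we may assume that there are at most $n$ rounds. With probability at least $1-p/2$, no sample is truncated. Bernstein's inequality and a union bound then show that, with probability at least $1-p$, in every round and for every $g\in\mathcal C$,
$$
\Big|\frac1n\sum_{i=1}^nD_g^{(i)}-\mathbb ED_g\Big|\le C\varepsilon_n(\varepsilon_f+\varepsilon_g+\varepsilon_n).
$$

Work on this event. In a round with horizon $h$, let $\varepsilon_+$ be the error of the new model, and let $a_h=\min_{g\in\mathcal C}\|g-v\|_h$. Comparing the new model with this minimizer and using Theorem 2.5 gives
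$$
\varepsilon_+^2\le a_h^2+C_2\chi(\varepsilon_f)\big(2\varepsilon_f^2+a_h^2+\varepsilon_+^2\big)+C\varepsilon_n(\varepsilon_f+a_h+\varepsilon_++\varepsilon_n). \tag{20}
$$
Fix $\varepsilon_0\le1$ with $C_2\chi(2\varepsilon_0)\le1/64$. By Young's inequality, the last term in (20) is at most $(\varepsilon_f^2+a_h^2+\varepsilon_+^2)/64+C\varepsilon_n^2$. Thus $\varepsilon_f\le2\varepsilon_0$ implies
$$
\varepsilon_+^2\le\tfrac1{16}\varepsilon_f^2+2a_h^2+C\varepsilon_n^2 . \tag{21}
$$

*Annealing.* By (17), $a_h\le C\omega^{2/5}$ for every $h$. In round $0$, the term containing $\chi$ is absent from (20), and all errors are bounded by a constant. So $\varepsilon_+^2\le a_0^2+C\varepsilon_n\le\varepsilon_0^2$ if $\omega_0$ is small.

Use (15) to choose $N$ so that increasing $h$ by $1/N$ changes the error of any regular field by at most $\varepsilon_0$. If one round ends with error at most $\varepsilon_0$, the next begins with error at most $2\varepsilon_0$. By (21), it again ends with error at most $\varepsilon_0$, provided $\omega_0$ is small. By induction, this holds in every round.

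*Refinement.* Once $h=1$, we have $a_h=\varepsilon_{\rm app}$. Iterating (21) for $\lceil\log n\rceil$ rounds brings the squared error below $C\omega^2+1/n\le C\omega^2$. In the final round, both $\varepsilon_f$ and $\varepsilon_+$ are therefore at most $C\omega$. Now (20) gives
$$
\varepsilon_+^2\le\varepsilon_{\rm app}^2+C\chi(\omega)\omega^2+C\varepsilon_n\omega\le\big((1+C\chi(\omega))\varepsilon_{\rm app}+C\varepsilon_n\big)^2 .
$$
This is (7). ∎

### A.5 Proof of Theorem 2.7

Constants may now depend on the network. We use three classical results.

- **Frisch [20].** The ring of germs of real-analytic functions on a closed Euclidean ball is Noetherian.
- **Malgrange [21].** For open $U$, an ideal of $C^\infty(U)$ generated by finitely many real-analytic functions is closed.
- **Łojasiewicz [22].** Near any zero of a real-analytic function $H$, one has $|H|^\vartheta\le C|\nabla H|$ for some $\vartheta\in[1/2,1)$.

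A Gaussian expectation of an analytic function need not be analytic, so we cannot apply the last result to $F$ directly.

*Step 1: finitely many functions control the error.* Let $e^\theta=f^\theta-f^{\theta^*}$, and let $U$ be an open ball centered at $\theta^*$. For each continuous, compactly supported field $\psi$, the function $\theta\mapsto\langle e^\theta,\psi\rangle$ is analytic. By Frisch's theorem on $\overline U$, finitely many of these functions generate the ideal of all of them. Collect the generators in a vector $a(\theta)\in\mathbb R^m$. By Cauchy–Schwarz,
$$
|a|^2\le CF. \tag{22}
$$

Let $\mathcal I\subset C^\infty(U)$ be the ideal they generate. It is closed by Malgrange's theorem. The law of $y=(s,t,I_s)$ has full support, because $\pi$ does and $X_{0,s}$ is a homeomorphism. Taking $\psi$ to be an approximate identity shows that each coordinate of $\theta\mapsto e^\theta(y)$ lies in $\mathcal I$. By taking limits of difference quotients, so do its first derivatives in $y$.

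The map $q\mapsto a\cdot q$ is a continuous linear surjection from $C^\infty(U)^m$ onto the Fréchet space $\mathcal I$, so it is open. Fix a smaller closed ball $U'$. Openness and the polynomial bounds on the network show that each of the functions just described can be written as
$$
a(\theta)\cdot q(\theta),\qquad\|q\|_{C^1(U')}\le C\langle x\rangle^{m'}, \tag{23}
$$
with $C$ and $m'$ independent of $y=(s,t,x)$.

It follows that $|e^\theta|+|r^\theta|\le C|a(\theta)|\langle x\rangle^{m'+1}$. The spatial gradient of $\nabla_\theta f^\theta$ grows polynomially. Hence (5) and (22) give
$$
|G-\nabla F|\le C|a|^2\le CF. \tag{24}
$$

*Step 2: a gradient inequality.* Fix $\theta\in U'$. By (23), for each coordinate $i$ and each $y$ there is $q_i(y)\in\mathbb R^m$ with
$$
e_i^\theta(y)=a\cdot q_i(y),\qquad|\nabla_\theta e_i^\theta(y)-Da^{\mathsf T}q_i(y)|\le C|a|\langle x\rangle^{m'},\qquad|q_i(y)|\le C\langle x\rangle^{m'}.
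$$
These conditions define a set-valued map of $y$ with closed graph and nonempty compact values, so $q_i$ can be chosen measurably. The symmetric matrix $M=\sum_i\mathbb E[q_iq_i^{\mathsf T}]$ is bounded independently of $\theta$, and
$$
F=\tfrac12a^{\mathsf T}Ma,\qquad\nabla F=Da^{\mathsf T}Ma+O(|a|^2).
$$

Now treat $M$ as an independent variable in the analytic function $H(\theta,M)=\frac12a(\theta)^{\mathsf T}Ma(\theta)$. This function vanishes when $\theta=\theta^*$. By compactness, one Łojasiewicz inequality holds for all $\theta$ near $\theta^*$ and all $M$ in the relevant bounded set. Since $|\nabla_MH|\le C|a|^2$, we obtain $F^\vartheta\le C|\nabla F|+CF$. On a smaller neighborhood the last term can be absorbed, leaving
$$
F^\vartheta\le C|\nabla F|. \tag{25}
$$
Together, (24) and (25) prove (9) with $1+c=1/\vartheta$.

The remaining steps adapt standard finite-length arguments [23, 24]. Both $F$ and $G$ are smooth, by dominated convergence.

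*Step 3: stochastic training.* Choose a ball $U''$ around $\theta^*$ such that (25) and $|G-\nabla F|\le\frac12|\nabla F|$ hold on the ball of twice its radius. Write (8) as
$$
\theta_{n+1}=\theta_n-\eta_nG(\theta_n)+\eta_n\zeta_n ,
$$
and set $\zeta_n=0$ from the first exit from $U''$ onward. The $\zeta_n$ are martingale differences with bounded second moments.

The martingale $\sum_{n\ge n_0}n^{1/4}\eta_n\zeta_n$ has variance at most $Cn_0^{-1/2}$. For large $n_0$, Doob's inequality bounds all its partial sums by $1$ with probability at least $1-p$. On this event, summation by parts gives
$$
\Big|\sum_{j\ge n}\eta_j\zeta_j\Big|\le2n^{-1/4}.
$$
Define $\tilde\theta_n=\theta_n+\sum_{j\ge n}\eta_j\zeta_j$. Until the exit time,
$$
\tilde\theta_{n+1}=\tilde\theta_n-\eta_n\big(G(\tilde\theta_n)+O(n^{-1/4})\big).
$$
For large $n_0$, Taylor's theorem gives
$$
F(\tilde\theta_{n+1})\le F(\tilde\theta_n)-c\eta_n|\nabla F(\tilde\theta_n)|^2+C\eta_nn^{-1/2}.
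$$

Put $S_n=|\nabla F(\tilde\theta_n)|+n^{-1/4}$ and $V_n=F(\tilde\theta_n)+C'n^{-1/2}$, with $C'$ large. Then $V_n-V_{n+1}\ge c\eta_nS_n^2$. Also $V_n^\vartheta\le CS_n$, by (25) and $\vartheta\ge1/2$. By concavity,
$$
V_n^{1-\vartheta}-V_{n+1}^{1-\vartheta}\ge c\eta_nS_n\ge c|\tilde\theta_{n+1}-\tilde\theta_n|.
$$
The path of $\tilde\theta_n$ thus has length at most $CV_{n_0}^{1-\vartheta}$. If $n_0$ is large and $\theta_{n_0}$ is close to $\theta^*$, no exit occurs, and both sequences converge to the same limit. Since $\sum\eta_nS_n<\infty$ and $\sum\eta_n=\infty$, the gradient $\nabla F$ vanishes at the limit. By (25), so does $F$. Continuity and full support give $f^{\theta_\infty}=v$.

*Step 4: momentum.* Let
$$
V=F+\tfrac12|\dot\theta|^2+\epsilon\,\dot\theta\cdot\nabla F,\qquad S=|\dot\theta|+|\nabla F|.
$$
Since $|\nabla F|^2\le CF$, the function $V$ is comparable to $F+|\dot\theta|^2$ for small $\epsilon>0$. Along (10),
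$$
\dot V=-\kappa|\dot\theta|^2+\dot\theta\cdot(\nabla F-G)+\epsilon\big(\dot\theta^{\mathsf T}\nabla^2F\,\dot\theta-\kappa\,\dot\theta\cdot\nabla F-G\cdot\nabla F\big).
$$
Choose $\epsilon$ small, and then shrink the neighborhood using (9). This gives $\dot V\le-cS^2$. By (25), $V^\vartheta\le CS$, so $\frac{d}{dt}V^{1-\vartheta}\le-cS$ while $V>0$. Points with $V=0$ are equilibria. The speed in phase space is at most $CS$, so the path has length at most $CV(0)^{1-\vartheta}$. This proves stability and convergence. Since $\int S<\infty$, we have $S=0$ at the limit, and hence $F=0$. ∎

### A.6 Proof of Proposition 2.8

Let $\iota$ be the first coordinate vector. For smooth scalar functions $a_1(s,t)$ and $a_2(s,t)$, define the linearization of the rule by
$$
B(a_1,a_2)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathcal G(v+\epsilon a_1\iota)[a_2\iota].
$$

*The form $B$ is not symmetric.* Flow matching contributes a symmetric term, which we omit. Put
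$$
m(s,t)=\mathbb E[\iota\cdot\nabla X_{s,t}(I_s)\iota],\qquad l(t)=\mathbb E[\iota\cdot\nabla b_t(I_t)\iota].
$$
Direct differentiation gives
$$
\begin{aligned}
B_{\rm LSD}&=\textstyle\int w\,\big[\partial_t((t-s)a_1)-(t-s)\,l\,a_1-a_1(t,t)\big]\,\partial_t((t-s)a_2),\\
B_{\rm ESD}&=\textstyle\int w\,\big[\partial_s((t-s)a_1)+m\,a_1(s,s)\big]\,\partial_s((t-s)a_2),\\
B_{\rm PSD}&=\textstyle\int w\,\mathbb E_\gamma\big[a_1-(1-\gamma)\,m(u,t)\,a_1(s,u)-\gamma\,a_1(u,t)\big]\,a_2,\\
B_{\rm MF}&=-\textstyle\int w\,a_2\,\partial_s((t-s)a_1).
\end{aligned}
$$
For PSD we used $\gamma(u-s)=(1-\gamma)(t-u)$.

Since $m(t,t)=1$, there is $h\in(0,1)$ such that $m>0$ on $0\le t-s\le h$. Choose a nonzero $a_2\ge0$ with compact support in
$$
\{s>0,\ t<1,\ 3h/4<t-s<h\}.
$$
For the first three rules, let $a_1=\exp(\Lambda s)\,\phi(t-s)$. Here $\phi\ge0$ is smooth, equals $1$ on $[0,h/2]$, and is supported in $(-3h/4,3h/4)$. The supports give $B(a_2,a_1)=0$. On the other hand, $B_{\rm PSD}(a_1,a_2)<0$, and integration by parts gives
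$$
\begin{aligned}
B_{\rm LSD}(a_1,a_2)&=\textstyle\int(t-s)\,a_2\,\partial_t\big(w\exp(\Lambda t)\big),\\
B_{\rm ESD}(a_1,a_2)&=-\textstyle\int(t-s)\,a_2\,\partial_s\big(w\,m\exp(\Lambda s)\big).
\end{aligned}
$$
Both are nonzero for large $\Lambda$. For MeanFlow, take $a_1=s\,a_2$. Then
$$
B(a_1,a_2)-B(a_2,a_1)=-\textstyle\int w\,(t-s)\,a_2^2\ne0 .
$$
In each case, $B$ is not symmetric on the plane spanned by $a_1\iota$ and $a_2\iota$.

*Proof of (i).* A bilinear form that vanishes on all orthogonal pairs is a multiple of the inner product. Indeed, it satisfies $B(\cdot,\varphi)=c(\varphi)\langle\cdot,\varphi\rangle$, and linearity in $\varphi$ forces $c(\varphi)$ to be constant. Our form is not symmetric, so the plane contains an orthonormal pair with $B(\psi,\varphi)\ne0$.

The model $v+\epsilon\psi+\theta\varphi$ has squared error $\epsilon^2+\theta^2$. Stationarity in $\theta$ requires
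$$
0=\epsilon B(\psi,\varphi)+\theta B(\varphi,\varphi)+O(\epsilon^2+\theta^2).
$$
For a small $c_0>0$ and all small $\epsilon$, this has no solution with $|\theta|\le c_0\epsilon$. Every stationary point therefore has error at least $\sqrt{1+c_0^2}\,\epsilon$. The same argument applies to any smooth rule whose form $B$ is not a multiple of the inner product, which proves the necessity statement after the proposition.

*Proof of (ii).* If $B(\varphi,\varphi)<0$ for some $\varphi$ in the plane, use the model $v+\theta\varphi$. Its update has a negative derivative at $\theta=0$.

Otherwise, choose a basis that diagonalizes the symmetric part of $B$. In the corresponding two-parameter model, the Jacobian of the update at $v$ is
$$
\begin{pmatrix}d_1&o\\-o&d_2\end{pmatrix},\qquad d_1,d_2\ge0,\quad o\ne0 .
$$
Rescale the basis vectors by $\lambda$ and $1/\lambda$. The determinant remains $d_1d_2+o^2$, while the trace $d_1\lambda^2+d_2\lambda^{-2}$ has infimum $2\sqrt{d_1d_2}$. For a suitable $\lambda$, the eigenvalues are therefore not real.

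In both cases, the Jacobian has an eigenvalue $\mu\notin[0,\infty)$. The linearization of (10) has characteristic roots solving $\zeta^2+\kappa\zeta+\mu=0$. At $\kappa=0$, one root has positive real part, and this persists for small $\kappa>0$. The equilibrium is unstable. ∎
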